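# Approximating Substitution Patterns by Log-Concave Random-Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough characteristics and an unrestricted mixing distribution, mixed logit approximates every random utility model. Applications, however, often take the random coefficients to be normal. We study the substitution patterns that remain attainable when utilities have a log-concave density, as they do in normal mixed logit and in probit. We show that, whatever the number of characteristics, every large bounded-degree network of close substitutes with comparable shares nearly splits into small segments.

This restriction determines the approximation error for random sparse patterns. Suppose that $n$ products have equal shares, and that the buyers of each product divide their second choices equally among its neighbors in a random $d$-regular graph. For fixed $d\ge3$ and $n\to\infty$, the smallest fraction of diverted demand that a log-concave model misplaces converges in probability to $1-2/d$, even when characteristics and fixed effects are chosen freely. Two normal coefficients already reach this limit. For mixtures of $M$ log-concave models, the limit is $\max\{0,1-2M/d\}$. With independent lognormal coefficients on suitably chosen characteristics, the error tends to zero.

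## 1 Introduction

The main reason to put random coefficients in a logit model is to let the data determine where consumers go when a product is withdrawn or repriced. Approximation theorems support this practice. McFadden and Train (2000) show that mixed logit can approximate any sufficiently regular random utility model. Chang, Narita, and Saito (2022) identify what is needed on a finite set of products: the characteristic vectors must be affinely independent. A model that restricts substitution can therefore be repaired by adding characteristics.

Both results let the researcher choose any mixing distribution. In applications, that distribution is often normal (Train, 2009). This paper asks whether adding characteristics still repairs the model in that case. We allow any number of characteristics, and the researcher may choose their values after seeing the data. The covariance matrix and the fixed effects are also free. In fact, we assume only that the vector of utilities has a log-concave density.

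We find that additional characteristics can be of no help at all. Consider a market with $n$ equally popular products. Each product has $d$ substitutes, the relation is symmetric, and a consumer whose first choice is removed moves to one of its substitutes at random. Such a market is described by a $d$-regular graph and is consistent with utility maximization.

Our main result (Theorem 1) states that, for fixed $d\ge 3$ and almost every such graph, the best log-concave model misplaces a fraction
$$1-\frac2d+o(1)$$
of diverted demand as $n\to\infty$. The same error is reached by placing the products on a circle, as in Salop (1979), and using two normal coefficients. Thus, in a large random market with twenty substitutes per product, the best model with two characteristics misplaces about 90 percent of diverted demand, and so does the best model with any larger number. With an unrestricted mixing distribution, $n-1$ characteristics make the error arbitrarily small.

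The source of the failure is a restriction that every log-concave model obeys (Theorem 2). Join two products if removing one sends a non-negligible fraction of its buyers to the other. If this network is large, has bounded degree, and involves products with comparable shares, then deleting a small number of links per product breaks it into small segments. In the language of graph theory, it cannot be an expander. The bounds do not depend on the number of characteristics.

We also identify two remedies for these markets. A mixture of normal distributions removes the error asymptotically if and only if it has at least $d/2$ components. Alternatively, independent heavy-tailed coefficients on suitably chosen characteristics remove it. Within the Weibull family, the change from failure to success occurs exactly where log-concavity is lost.

Section 2 sets up the model. Section 3 states the results, including a version for price-based diversion ratios. The appendix contains the proofs.

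### Related Literature

The closest paper is Chang, Narita, and Saito (2022). We use their measure of substitution, the change in one product's share when another is removed. They restrict the characteristics and leave the mixing distribution free, whereas we leave the characteristics free and restrict the shape of the distribution. Chierichetti, Kumar, and Tomkins (2021) show that about $n$ logit components are needed to approximate a general random utility model on all choice sets. Each of their components is a plain logit, while each of ours may be an arbitrary log-concave distribution.

Caplin and Nalebuff (1991a,b) established the role of log-concavity in voting and in price competition. The log-concavity of demand that we use in Lemma 1 is their observation. Their mean voter theorem also implies that log-concave models are not universal. The product with the highest mean utility wins each binary comparison with probability at least $1/e$, whereas in a three-product Condorcet cycle each product has a comparison that it wins with probability $1/3$. This gives an error of about $0.03$. We obtain exact limiting errors and show that the worst-case error in substitution tends to one.

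Archibald and Rosenbluth (1975) observe that the average number of direct competitors is limited when there are few characteristics, and that the limit disappears when there are more. Our restriction survives in every dimension. Goldszmidt et al. (2026) show that common mixed-logit specifications restrict own-price elasticities. We study diversion between products, whose empirical role is discussed by Conlon and Mortimer (2021).

Our proof draws on convex and metric geometry. Its independence of the dimension comes from the thin-shell estimate implied by Klartag (2023). The sharp estimate is due to Klartag and Lehec (2025), but we do not need it. The principle that an expander cannot be spread out in a nonpositively curved manifold appears in Gromov (2003). Our Lemma 3 is a matrix form of an argument of Matoušek (1997), and the estimate behind it is of the type proved in general by Ricard (2015). Salez (2022) proves a result in a similar spirit for graphs with nonnegative discrete curvature.

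## 2 Model

**Alternatives and utilities:** Let $J$ be a set of $n\ge3$ products. A random vector $u\in\mathbf R^J$ without ties generates the choice probabilities
$$\rho(D,j)=P(u_j>u_l\text{ for all }l\in D\setminus\{j\}),\qquad j\in D\subset J.$$
We call $\rho$ a *random utility model* and write $\mathcal P_r$ for the set of these models.

**Random coefficients:** In a random-coefficient model,
$$u_j=\beta\cdot x_j+\eta_j+\epsilon_j. \tag{1}$$
Here $x_j\in\mathbf R^K$ is a vector of characteristics and $\eta_j$ is a fixed effect. The random vectors $\beta$ and $\epsilon$ are independent. The model is a *mixed logit* if the shocks $\epsilon_j$ are iid type-I extreme value.

**Definition 1.** A random utility model is *log-concave* if it is generated by a vector $u$ with a log-concave density on $\mathbf R^J$. The set of convex combinations of $M$ log-concave models is denoted by $\mathcal P_{lc}(M)$.

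Model (1) is log-concave whenever $\epsilon$ has a log-concave density and $\beta$ has a log-concave distribution, possibly supported on an affine subspace (Prékopa, 1973). This holds for every $K$, $x$, and $\eta$. It covers logit and probit shocks. It covers normal coefficients with any covariance matrix, as well as independent uniform, triangular, logistic, or exponential coefficients. If $\beta$ follows a mixture of $M$ such distributions, the model belongs to $\mathcal P_{lc}(M)$.

**Definition 2.** The *substitution pattern* of $\rho\in\mathcal P_r$ is
$$\sigma_\rho(j,l)=\rho(J\setminus\{j\},l)-\rho(J,l),\qquad j\ne l.$$
The *substitution error* between $\rho$ and $\hat\rho$ is
$$\operatorname{err}(\rho,\hat\rho)=\frac12\sum_{j\ne l}|\sigma_\rho(j,l)-\sigma_{\hat\rho}(j,l)|
=1-\sum_{j\neq l}\min\{\sigma_\rho(j,l),\sigma_{\hat\rho}(j,l)\}. \tag{2}$$

The number $\sigma_\rho(j,l)$ is the probability that $j$ is the first choice and $l$ the second. Hence $\sigma_\rho$ is a probability distribution on ordered pairs, and the error lies in $[0,1]$. If the two models have the same market shares, the error is the share-weighted average of the total variation distances between their diversion ratios $\sigma(j,\cdot)/\rho(J,j)$. We refer to it as the fraction of diverted demand that is misplaced.

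**Definition 3.** Let $G$ be a simple $d$-regular graph on $J$. Draw an edge uniformly at random. Give its two endpoints utility 2 and all other products utility 0, and add iid uniform $[0,1]$ shocks. The resulting random utility model is denoted by $\rho^G$.

Under $\rho^G$, every product has share $1/n$. The substitution pattern equals $1/(dn)$ on each ordered pair of neighbors and zero elsewhere.

## 3 Main Result

A *random $d$-regular graph* is drawn uniformly from the simple $d$-regular graphs on $J$. Limits involving such graphs are taken along values of $n$ for which $dn$ is even.

**Theorem 1.** *Fix integers $d\ge3$ and $M\ge1$ and a number $\alpha>0$. Let $G$ be a random $d$-regular graph. The following statements hold with probability tending to one as $n\to\infty$.*

*(i) Every $\rho\in\mathcal P_{lc}(M)$ satisfies*
$$\operatorname{err}(\rho,\rho^G)\ \ge\ 1-\frac{2M}{d}-\alpha .$$

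*(ii) There is a sequence of mixed-logit models whose errors converge to $\max\{0,1-2M/d\}$. These models have at most $2M$ characteristics and no fixed effects, and their coefficients follow a mixture of at most $M$ normal distributions.*

Statement (i) holds simultaneously for all models, so the researcher may see $G$ before choosing the characteristics, the fixed effects, and the distributions. Statement (ii) shows that the bound is exact in the limit. Each log-concave component can account for two substitutes per product, and two characteristics per component suffice to do so.

The same argument gives the worst-case error and a bound that can be computed for a given graph.

**Corollary 1.** *Fix $M\ge1$.*

*(i) As $n\to\infty$,*
$$\sup_{\hat\rho\in\mathcal P_r}\ \inf_{\rho\in\mathcal P_{lc}(M)}\operatorname{err}(\rho,\hat\rho)\to1 .$$

*(ii) Fix $d\ge3$ and $\alpha>0$, and let $n$ be sufficiently large. For every $d$-regular graph $G$ and every $\rho\in\mathcal P_{lc}(M)$, we have $\operatorname{err}(\rho,\rho^G)\ge1-M\lambda_2/d-\alpha$, where $\lambda_2$ is the second largest adjacency eigenvalue of $G$.*

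We add three remarks. First, the lower bounds extend to log-concave models without shocks, provided that ties have probability zero. Such models are limits of those in Definition 1.

Second, a fixed block of coefficients that are not log-concave does not change Corollary 1(i). Suppose that finitely many coefficients, independent of the rest of the model, have a joint density that does not depend on $n$. A lognormal price coefficient with given parameters is an example. Their distribution is within total variation distance $\alpha$ of a mixture of uniform distributions on finitely many cubes. The model is then within error $\alpha$ of $\mathcal P_{lc}(M)$ for some $M$ that does not depend on $n$. Its worst-case error therefore also tends to one.

Third, the results are asymptotic, with $d$ and $M$ fixed. The market sizes that our proof requires are too large to be of numerical use, and we do not determine the true rate of convergence.

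### 3.1 Segmentation and Approximation Failure

The lower bound follows from a restriction that involves neither random graphs nor symmetric substitution.

**Theorem 2.** *For every integer $\Delta\ge1$ and all $\delta,\gamma\in(0,1)$, there is a number $N_0=N_0(\Delta,\delta,\gamma)$ with the following property. Let $\rho$ be a log-concave model on any finite set $J$, and let $s>0$. Let $H$ be a graph on $N\ge N_0$ of the products, with maximum degree at most $\Delta$, such that*

- *$\rho(J,j)\le s$ for every vertex $j$, and*
- *$\max\{\sigma_\rho(j,l),\sigma_\rho(l,j)\}\ge\delta s$ for every edge $\{j,l\}$.*

*Then the vertices can be partitioned into segments of size at most $\gamma N$ so that at most $\gamma N$ edges join different segments.*

Products outside $H$, such as an outside option, may have arbitrary shares. The theorem allows a product to have more than two close substitutes, as in a market made of small nests or arranged on a grid. Those markets are easy to segment. In a random regular graph, however, every small segment has average degree at most about two. This is the origin of the constant in Theorem 1.

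To see why Theorem 2 holds, attach to each product a convex set of consumers who buy it or nearly do. The sets attached to close substitutes overlap substantially. Log-concavity then forces their first and second moments to be close, in a sense that does not deteriorate with the dimension. If the network were an expander, most of these sets would have comparable moments. A small improvement in one product would then attract many of the buyers of a fixed fraction of all products in the network. Log-concave demand cannot grow that fast.

### 3.2 Heavy-Tailed Coefficients

A distribution $F$ on $(0,\infty)$ with unbounded support is *subexponential* if independent draws satisfy $P(\xi_1+\dots+\xi_k>t)\sim kP(\xi_1>t)$ as $t\to\infty$, for every $k$. Lognormal and Pareto distributions have this property (Foss, Korshunov, and Zachary, 2013).

**Proposition 1.** *Fix $d\ge3$, $\alpha>0$, and a continuous subexponential distribution $F$. Let $n$ be sufficiently large and let $G$ be any $d$-regular graph. Use one characteristic per edge, equal to one for its two endpoints and zero for all other products. Let $\beta=\tau\xi$, where the coordinates of $\xi$ are iid with distribution $F$. For all sufficiently large $\tau$, the resulting mixed logit $\rho$ without fixed effects satisfies $\operatorname{err}(\rho,\rho^G)\le\alpha$.*

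The Weibull distribution with tail $\exp(-t^\theta)$ is subexponential when $0<\theta<1$ and log-concave when $\theta\ge1$. With independent Weibull coefficients of shape $\theta$ and freely chosen characteristics, the best error on a random $d$-regular graph thus tends to zero for every $\theta<1$. For every $\theta\ge1$ it is asymptotically at least $1-2/d$.

### 3.3 Additional Result for Price Changes

Suppose that all consumers have the same price coefficient, so that a price cut adds a constant $t$ to $u_j$. Let $a_{jl}$ be the right derivative, at $t=0$, of the demand that $j$ takes from $l$. The *price diversion ratio* is
$$D(j,l)=\frac{a_{jl}}{\sum_{i\ne j}a_{ji}}.$$
For the utilities in Definition 3, this ratio is $D^G(j,l)=1/d$ for neighbors and zero otherwise. We consider models that fit the market shares exactly.

**Proposition 2.** *Fix $d\ge3$ and $\alpha>0$, and let $G$ be a random $d$-regular graph. With probability tending to one, every $u$ with a log-concave density and with all shares equal to $1/n$ satisfies*
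$$\frac1{2n}\sum_{j\ne l}|D(j,l)-D^G(j,l)|\ \ge\ 1-\frac2d-\alpha .$$
*Also with probability tending to one, mixed logits with equal shares and two normal coefficients bring the left side arbitrarily close to $1-2/d$.*

# Appendix: Proofs

## A Proof of Theorem 2

Throughout this section, $u$ has a log-concave density. We identify events with subsets of $\mathbf R^J$ and ignore ties, which have probability zero. Define
$$Z_j=u_j-\max_{l\ne j}u_l,\qquad C_j=\{Z_j\ge0\},\qquad S_j(t)=P(Z_j\ge-t).$$
Thus $C_j$ is the convex set of buyers of $j$, and $S_j(t)$ is the share of $j$ after $t$ is added to its utility.

For an event $A$ of positive probability, let $\Gamma_A$ be the second-moment matrix of the vector $(1,u)$ conditional on $A$. It is positive definite. For a symmetric matrix $X$, let $\|X\|_p$ be the $\ell_p$ norm of its eigenvalues. For positive definite matrices, put
$$\operatorname{dist}(\Gamma,\Gamma')=\|\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})\|_4 .$$
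This quantity is symmetric, and it is unchanged when both matrices are transformed by the same invertible congruence.

The *spectral gap* of a graph is the second smallest eigenvalue of its unnormalized Laplacian. If the gap is at least $\lambda$, then any Euclidean vectors $\phi_v$ with $\sum_v\phi_v=0$ satisfy
$$\lambda\sum_v\|\phi_v\|^2\le\sum_{\text{edges }\{v,w\}}\|\phi_v-\phi_w\|^2. \tag{3}$$

We use five known facts. The constants $c_1$ and $c_2$ are universal.

**(F1)** Marginals of log-concave functions are log-concave. Log-concave distributions remain so under affine maps and under conditioning on convex sets of positive probability (Prékopa, 1973).

**(F2)** If $X$ is log-concave and $f$ is affine, then $(Ef(X)^2)^{1/2}\,P(|f(X)|\le t)\le c_1t$ for all $t>0$ (Carbery and Wright, 2001, Theorem 8).

**(F3)** If $X\in\mathbf R^k$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(|X|^2)\le c_2k\log(k+1)$. This follows by applying the Poincaré inequality from Klartag (2023, Theorem 1.2 and (1.4)) to $|x|^2$.

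**(F4)** Positive definite matrices satisfy $\|\log\Gamma-\log\Gamma'\|_4\le\operatorname{dist}(\Gamma,\Gamma')$ (Bhatia, 2003). For any finite family $(\Gamma_v)$ of such matrices, there is a positive definite $W$ with $\sum_v\log(W^{-1/2}\Gamma_vW^{-1/2})=0$ (Moakher, 2005).

**(F5)** If a graph has maximum degree at most $\Delta$ and spectral gap less than $h^2/(2\Delta)$, then some nonempty set $S$ of at most half its vertices has fewer than $h|S|$ edges leaving it (Mohar, 1989).

The following definition covers both product removals and price changes.

**Definition 4.** Let $\delta\in(0,1)$. A graph on a subset of $J$ is *$\delta$-linked* if there are a number $s>0$ and, for each vertex $v$, a number $g_v>0$ and a convex set $R_v\supset C_v$ with $P(R_v)\le s$, such that the following holds. Every edge can be written as $\{j,l\}$, with $j$ called its *source*, so that
$$P\big(R_j\cap R_l\cap\{|u_j-u_l|\le g_j\}\big)\ge\delta s, \tag{4}$$
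$$P(C_j)\ge\delta s,\qquad S_j(t)\le s\,e^{t/(\delta g_j)}\quad\text{for all }t\ge0. \tag{5}$$

Subgraphs of a $\delta$-linked graph are $\delta$-linked. We now state five lemmas. The first limits the growth of demand.

**Lemma 1.** *The function $S_j$ is log-concave. If $P(C_j)>0$ and $\bar z_j=E[Z_j\mid C_j]$, then $S_j(t)\le P(C_j)e^{t/\bar z_j}$ for all $t\ge0$.*

The next two compare moment matrices, first along an edge and then across a graph. Neither bound depends on the size of the matrices.

**Lemma 2.** *For each $\delta\in(0,1)$ there is a number $L(\delta)$ such that $\operatorname{dist}(\Gamma_B,\Gamma_A)\le L(\delta)$ whenever $B$ is convex, $A\subset B$, and $P(A)\ge\delta P(B)>0$.*

**Lemma 3.** *Consider a graph with $N$ vertices, maximum degree at most $\Delta$, and spectral gap at least $\lambda>0$. Let $X_v$ be symmetric matrices with $\sum_vX_v=0$ and $\|X_v-X_w\|_4\le L$ on every edge. Then*
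$$\frac1N\sum_v\|X_v\|_4\le2L\sqrt{2\Delta/\lambda}.$$

The fourth lemma is the main step, and the fifth is its combinatorial consequence.

**Lemma 4.** *Let $\lambda\in(0,1]$. The number of vertices of a $\delta$-linked graph with maximum degree at most $\Delta$ and spectral gap at least $\lambda$ is bounded by a number $N^*$ that depends only on $\Delta$, $\delta$, and $\lambda$.*

**Lemma 5.** *Every $\delta$-linked graph with maximum degree at most $\Delta$ has a partition as in Theorem 2, provided that its number $N$ of vertices exceeds a bound depending only on $\Delta$, $\delta$, and $\gamma$.*

### A.1 Proof of Theorem 2 from the Lemmas

By Lemma 5, it suffices to show that $H$ is $\delta'$-linked, where $\delta'=\delta/(2(\Delta+1))$. Put $s'=(\Delta+1)s$ and
$$R_v=\{u_v\ge u_i\text{ for every }i\in J\text{ not adjacent to }v\text{ in }H\}.$$
This set is convex and contains $C_v$. On $R_v$ the first choice is $v$ or one of its neighbors, so $P(R_v)\le s'$.

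Write each edge as $\{j,l\}$ with $\sigma_\rho(j,l)\ge\delta s$. Then $P(C_j)\ge\delta s$. Set $g_j=2\bar z_j/\delta$ for sources, and $g_v=1$ for all other vertices. Since $\delta'g_j\le\bar z_j$, Lemma 1 gives (5) with $(\delta',s')$.

Let $C_{jl}$ be the event that $j$ is first and $l$ is second. It is contained in $R_j\cap R_l$, and $|u_j-u_l|=Z_j$ on it. By Markov's inequality, $P(C_j\cap\{Z_j>g_j\})\le\delta s/2$. Hence
$$P(C_{jl}\cap\{Z_j\le g_j\})\ge\delta s/2=\delta's',$$
which gives (4). ∎

### A.2 Proof of Lemma 1

The function $Z_j$ is concave in $u$, so the set $\{(u,t):Z_j+t\ge0\}$ is convex. By (F1), $S_j$ is log-concave.

Fix $t>0$ and let $b=t^{-1}\log(S_j(t)/S_j(0))$. If $b=0$, there is nothing to prove. Otherwise, concavity gives $S_j(-z)\le S_j(0)e^{-bz}$ for all $z\ge0$. Therefore
$$0<\bar z_j=\int_0^\infty\frac{S_j(-z)}{S_j(0)}\,dz\le\frac1b .$$
Thus $b\le1/\bar z_j$, as required. ∎

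### A.3 Proof of Lemma 2

Conditional on $B$, the vector $u$ has a log-concave density. An invertible affine change of variables transforms $\Gamma_A$ and $\Gamma_B$ by the same congruence. We may therefore assume that $u$ has mean zero and identity covariance given $B$, so that $\Gamma_B=I$. Every function $f$ satisfies
$$E[f\mid A]^2\le E[f^2\mid A]\le\delta^{-1}E[f^2\mid B]. \tag{6}$$

*Step 1: The eigenvalues of $\Gamma_A$ lie in $[\delta^2/(8c_1^2),\,1/\delta]$.*

Let $f$ be affine with $E[f^2\mid B]=1$. The upper bound follows from (6). By (F2), the event $|f|\le\delta/(2c_1)$ has probability at most $\delta/2$ given $B$, and hence at most $1/2$ given $A$. This gives the lower bound.

On this interval, $|\log t|$ is at most a multiple of $|t-1|$, with a factor that depends only on $\delta$. It therefore remains to bound $\|\Gamma_A-I\|_4$.

*Step 2: $\|\Gamma_A-I\|_4$ is bounded in terms of $\delta$.*

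Write $a=E[u\mid A]$ and $Q=E[uu^\top\mid A]-I$. Then
$$\Gamma_A-I=\begin{pmatrix}0&a^\top\\ a&0\end{pmatrix}+\begin{pmatrix}0&0\\0&Q\end{pmatrix}.$$
Applying (6) to linear functions gives $|a|\le\delta^{-1/2}$. The first matrix has norm $2^{1/4}|a|$.

Let $\Pi$ be an orthogonal projection of rank $k$. Apply (6) to $|\Pi u|^2-k$, and apply (F3) to $\Pi u$ given $B$. We obtain
$$|\operatorname{tr}(\Pi Q)|\le\sqrt{c_2k\log(k+1)/\delta}.$$
Choose $\Pi$ to project onto eigenvectors for the $k$ largest eigenvalues of $Q$. It follows that the $k$-th largest eigenvalue is at most $\sqrt{c_2\log(k+1)/(\delta k)}$. The same bound holds for $-Q$. Hence
$$\|Q\|_4^4\le\frac{2c_2^2}{\delta^2}\sum_{k\ge1}\frac{\log^2(k+1)}{k^2},$$
and the series converges. ∎

### A.4 Proof of Lemma 3

For a symmetric matrix $Y$, let $|Y|=(Y^2)^{1/2}$. We first show that
$$\big\|Y|Y|-Y'|Y'|\big\|_2^2\le2\big(\|Y\|_4^2+\|Y'\|_4^2\big)\|Y-Y'\|_4^2. \tag{7}$$
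Let $(y_i,e_i)$ and $(y'_k,e'_k)$ be the eigenvalues and orthonormal eigenvectors of $Y$ and $Y'$. The left side equals
$$\sum_{i,k}(e_i\cdot e'_k)^2\big(y_i|y_i|-y'_k|y'_k|\big)^2 .$$
Real numbers satisfy $(y|y|-y'|y'|)^2\le2(y^2+y'^2)(y-y')^2$. The sum is therefore at most
$$2\|Y(Y-Y')\|_2^2+2\|(Y-Y')Y'\|_2^2,$$
where $\|\cdot\|_2$ is the Frobenius norm. Hölder's inequality for Schatten norms gives (7).

Let $X^*$ minimize the coercive, continuously differentiable function $X\mapsto\sum_v\operatorname{tr}|X_v-X|^3$ over symmetric matrices. Put $Y_v=X_v-X^*$. The first-order condition is $\sum_vY_v|Y_v|=0$. Applying (3) to the matrices $Y_v|Y_v|$ and using (7), we get
$$\lambda\sum_v\|Y_v\|_4^4\le2\Delta L^2\sum_v\|Y_v\|_4^2 .$$
By the Cauchy–Schwarz inequality, the average of $\|Y_v\|_4^2$ is at most $2\Delta L^2/\lambda$. The average of $\|Y_v\|_4$ is thus at most $L\sqrt{2\Delta/\lambda}$. Since $X^*=-N^{-1}\sum_vY_v$, the same bound holds for $\|X^*\|_4$. The triangle inequality completes the proof. ∎

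### A.5 Proof of Lemma 4

Let the graph have $N\ge2$ vertices. It is connected, so every $R_v$ has positive probability by (4). Write $\Gamma_v=\Gamma_{R_v}$. The constants $\Lambda_0,\Lambda_1,\Lambda_2$ below depend only on $\Delta$, $\delta$, and $\lambda$.

*Step 1: There is a Euclidean norm $\|\cdot\|$ on the affine functions of $u$ such that all but at most $\lambda N/(32\Delta)$ vertices $v$ satisfy*
$$\Lambda_0^{-1}\|f\|\le E[f^2\mid R_v]^{1/2}\le\Lambda_0\|f\|\quad\text{for every affine }f. \tag{8}$$

Take $W$ from (F4), and let $X_v=\log(W^{-1/2}\Gamma_vW^{-1/2})$. These matrices sum to zero. For an edge $\{j,l\}$, let $A=R_j\cap R_l$. By (4) and Lemma 2, both $\operatorname{dist}(\Gamma_j,\Gamma_A)$ and $\operatorname{dist}(\Gamma_l,\Gamma_A)$ are at most $L(\delta)$. By congruence invariance and (F4), both $X_j$ and $X_l$ lie within $L(\delta)$ of $\log(W^{-1/2}\Gamma_AW^{-1/2})$. Thus $\|X_j-X_l\|_4\le2L(\delta)$.

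By Lemma 3 and Markov's inequality, there is a constant $\Lambda_0$ such that $\|X_v\|_4\le2\log\Lambda_0$ for all but at most $\lambda N/(32\Delta)$ vertices. For the vertices that satisfy this bound,
$$\Lambda_0^{-2}W\preceq\Gamma_v\preceq\Lambda_0^2W.$$
For $f(u)=b\cdot(1,u)$, define $\|f\|^2=b^\top Wb$. This proves (8).

Call a vertex *good* if it satisfies (8). We regard each coordinate $u_v$ as an affine function. If an edge $\{j,l\}$ has a good source $j$, then (4) gives $P(|u_j-u_l|\le g_j\mid R_j)\ge\delta$. By (F2) and (8),
$$\|u_j-u_l\|\le\Lambda_1g_j,\qquad\text{where }\Lambda_1=c_1\Lambda_0/\delta. \tag{9}$$

*Step 2: Let $\kappa=\sqrt{\lambda/(16\Delta)}$. There are an affine function $\bar f$ and a set $T$ of good sources such that $|T|\ge\lambda N/(16\Delta)$ and*
$$\|u_j-\bar f\|\le\Lambda_1g_j/\kappa\quad\text{for all }j\in T. \tag{10}$$

Let $\bar f$ minimize $\sum_v\|u_v-f\|$ over affine $f$. The subgradient condition provides vectors $\phi_v$ with $\|\phi_v\|\le1$ and $\sum_v\phi_v=0$, such that
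$$\phi_v=\frac{u_v-\bar f}{\|u_v-\bar f\|}\quad\text{whenever }u_v\ne\bar f.$$
The coordinate functions are distinct, so $\sum_v\|\phi_v\|^2\ge N-1\ge N/2$.

Let $T$ be the set of all good sources that satisfy the inequality in (10). Consider an edge $\{j,l\}$ whose source $j$ is good but not in $T$. By (9), $\|u_j-u_l\|<\kappa\|u_j-\bar f\|$. Since $\kappa<1$, neither $u_j$ nor $u_l$ equals $\bar f$, and
$$\|\phi_j-\phi_l\|\le\frac{2\|u_j-u_l\|}{\|u_j-\bar f\|}\le2\kappa .$$
There are at most $\Delta N/2$ such edges. Every other edge has a source that is in $T$ or is not good, and it satisfies $\|\phi_j-\phi_l\|\le2$. Hence (3) gives
$$\frac{\lambda N}2\le2\kappa^2\Delta N+4\Delta\Big(\frac{\lambda N}{32\Delta}+|T|\Big)=\frac{\lambda N}4+4\Delta|T| .$$
This proves the step.

*Step 3: $|T|$ is bounded.*

Choose $j\in T$ with the largest $g_j$. By (10), every $v\in T$ satisfies $\|u_v-u_j\|\le2\Lambda_1g_j/\kappa$. Since $v$ is a source, $P(C_v)\ge\delta s\ge\delta P(R_v)$. By (6) and (8),
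$$E\big[|u_v-u_j|\ \big|\ C_v\big]\le\Lambda_2g_j,\qquad\text{where }\Lambda_2=\frac{2\Lambda_0\Lambda_1}{\kappa\sqrt\delta}.$$
Thus, conditional on $C_v$, we have $u_v-u_j\le2\Lambda_2g_j$ with probability at least $1/2$. On this event $Z_j\ge-2\Lambda_2g_j$, because $u_v$ is the largest utility. The events $C_v$ are disjoint, so (5) yields
$$\frac{|T|\,\delta s}2\le S_j(2\Lambda_2g_j)\le s\,e^{2\Lambda_2/\delta}.$$

Combining Steps 2 and 3, we obtain $N\le32\Delta e^{2\Lambda_2/\delta}/(\lambda\delta)$. ∎

### A.6 Proof of Lemma 5

Let $h=\gamma/(1+\log_2(1/\gamma))$ and $\lambda=h^2/(2\Delta)$. Take $N^*\ge1$ from Lemma 4 and suppose that $\gamma N>N^*$.

Begin with a single segment. If a segment has more than $\gamma N$ vertices, Lemma 4 shows that its induced subgraph has spectral gap less than $\lambda$. By (F5), we can split off a nonempty set $S$ of at most half its vertices while cutting fewer than $h|S|$ edges. Charge $h$ to each vertex of $S$. Repeat until all segments have size at most $\gamma N$.

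A vertex is charged only when its segment has more than $\gamma N$ vertices, and each charge at least halves that segment. So each vertex is charged at most $1+\log_2(1/\gamma)$ times. At most $\gamma N$ edges are cut in total. ∎

## B Proofs of Theorem 1, Corollary 1, and Propositions 1 and 2

Let $a_G(\gamma)$ be the largest average degree of a subgraph of $G$ with at most $\gamma n$ vertices. We use two facts about a random $d$-regular graph with fixed $d\ge3$.

**(G1)** For every $\alpha>0$ there is $\gamma>0$ such that $a_G(\gamma)\le2+\alpha$ with probability tending to one. Equivalently, every set $S$ of at most $\gamma n$ vertices has at least $(d-2-\alpha)|S|$ edges leaving it (Hoory, Linial, and Wigderson, 2006, Theorem 4.16).

**(G2)** With probability tending to one, the edges decompose into $\lfloor d/2\rfloor$ Hamilton cycles and, when $d$ is odd, a perfect matching (Kim and Wormald, 2001; Wormald, 1999, Section 4).

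### B.1 Proof of Theorem 1(i) and Corollary 1

Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. We show that, for $n$ sufficiently large in terms of $d$, $M$, $\alpha$, and $\gamma$, every $d$-regular graph $G$ and every $\rho\in\mathcal P_{lc}(M)$ satisfy
$$1-\operatorname{err}(\rho,\rho^G)\le3\alpha+\frac{M(a_G(\gamma)+2\gamma)}d. \tag{11}$$

Write $\rho=\sum_iw_i\rho_i$, with at most $M$ log-concave models $\rho_i$ and weights $w_i>0$. Let
$$V=\{j:\rho(J,j)\le1/(\alpha n)\}.$$
At most $\alpha n$ products lie outside $V$. Let $H_i$ be the graph on $V$ that consists of the edges $\{j,l\}$ of $G$ with
$$w_i\max\{\sigma_{\rho_i}(j,l),\sigma_{\rho_i}(l,j)\}\ge\frac{\alpha}{Mdn}.$$
Theorem 2 applies to $\rho_i$ and $H_i$ with $s=1/(w_i\alpha n)$, $\delta=\alpha^2/(Md)$, and $\Delta=d$. Note that $\delta$ does not depend on $w_i$, and that $|V|\ge n/2$. Counting the edges within and between segments, we find that $H_i$ has at most $a_G(\gamma)n/2+\gamma n$ edges.

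Now consider the sum of minima in (2). Only edges of $G$ contribute, and each contributes at most $2/(dn)$. They fall into three groups.

- The edges of the graphs $H_i$ contribute at most $M(a_G(\gamma)+2\gamma)/d$.
- At most $\alpha dn$ edges have an endpoint outside $V$. They contribute at most $2\alpha$.
- On every other edge, $\sigma_\rho<\alpha/(dn)$ in both directions. These edges contribute at most $\alpha$.

This proves (11).

Theorem 1(i) follows from (11) and (G1), since $\alpha$ and then $\gamma$ can be taken arbitrarily small. Corollary 1(i) follows by taking $d$ even and arbitrarily large.

For Corollary 1(ii), note that $\lambda_2\ge0$ when $n>d+1$. The spectral decomposition of the adjacency matrix shows that the subgraph induced by a set $S$ has average degree at most $\lambda_2+d|S|/n$. Hence $a_G(\gamma)\le\lambda_2+d\gamma$, and the claim follows from (11). ∎

### B.2 Proof of Theorem 1(ii)

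Take the decomposition in (G2). Given a Hamilton cycle, place the products in that order at the vertices of a regular $n$-gon on the unit circle. Let $\beta\sim N(0,\tau^2I_2)$ and use logit shocks.

As $\tau\to\infty$, the first and second choices become the two vertices nearest to the direction of $\beta$. These vertices are consecutive. By symmetry, the substitution pattern converges to $1/(2n)$ on each ordered pair of consecutive products.

Suppose that $M\le d/2$. Use $M$ of the cycles, each with its own pair of characteristics. The $i$-th component has weight $1/M$. It draws the $i$-th pair of coefficients as above and sets the others to zero. The limiting pattern equals $1/(2Mn)\ge1/(dn)$ on $2Mn$ ordered pairs of neighbors in $G$. By (2), the error converges to $1-2M/d$. When $d$ is even, using $d/2$ components also settles the case $M>d/2$.

Suppose that $d$ is odd and $M\ge(d+1)/2$. Give each cycle weight $2/d$. Give weight $1/d$ to a further component that places each matched pair at one vertex of a regular $(n/2)$-gon. Its limiting pattern is $1/n$ on each ordered matched pair. The pattern of the mixture then converges to that of $\rho^G$. ∎

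### B.3 Proof of Proposition 1

Let $y_j=\sum_{e\ni j}\xi_e$. These numbers are almost surely distinct. As $\tau\to\infty$, the substitution pattern converges to the distribution of the ordered pair of products with the two largest values of $y$.

Let $e^*=\{j,l\}$ be the edge with the largest coefficient $\xi^*$, labeled so that $y_j>y_l$. This edge is uniformly distributed. Exchanging the other $d-1$ coefficients at $j$ with those at $l$ shows that its two orientations are equally likely. Thus $(j,l)$ has distribution $\sigma_{\rho^G}$. Since $y_j,y_l\ge\xi^*$, the limiting error is at most the probability that some other product $i$ has $y_i\ge\xi^*$.

For $d$ independent draws from $F$, put
$$q(t)=P\big(\xi_1+\dots+\xi_d\ge t,\ \max_k\xi_k\le t\big).$$
By continuity, $q(t)=P(\sum_k\xi_k>t)-P(\max_k\xi_k>t)$. Both terms are asymptotic to $d(1-F(t))$, so $q(t)=o(1-F(t))$. Choose $t_0$ such that
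$$\frac{q(t)}{F(t)^d}\le\frac\alpha3(1-F(t))\quad\text{for }t\ge t_0.$$

Conditional on $e^*$ and $\xi^*=t$, the other coefficients are iid draws from $F$ conditioned to be at most $t$. With $K=dn/2$, a union bound shows that the limiting error is at most
$$P(\xi^*<t_0)+\frac{\alpha n}3E[1-F(\xi^*)]=F(t_0)^K+\frac{\alpha n}{3(K+1)}.$$
This is less than $2\alpha/3$ for all large $n$, uniformly in $G$. ∎

### B.4 Proof of Proposition 2

*Step 1: The lower bound.*

The demand that $j$ takes from $l$ is $Q_{jl}(t)=P(C_l\cap\{u_l-u_j\le t\})$. Given $C_l$, the variable $u_l-u_j$ is nonnegative and has a log-concave density. Hence $a_{jl}=Q'_{jl}(0+)$ exists and is finite. Its survival function $1-nQ_{jl}(t)$ is log-concave and equals one at zero, so
$$Q_{jl}(t)\ge\frac1n\big(1-e^{-na_{jl}t}\big).$$

Let $b_j=n\sum_{l\ne j}a_{jl}$, which is the right derivative of $\log S_j$ at zero. By Lemma 1, $\log S_j$ is concave, so $S_j(t)\le e^{b_jt}/n$ for $t\ge0$. Since $S_j(t)\to1$, we have $b_j>0$. In particular, $D(j,l)=na_{jl}/b_j$ is well defined.

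We may assume that $\alpha<1$. Set $g_j=1/b_j$, $R_j=\{Z_j\ge-g_j\}$, and $s=3/n$. The set $R_j$ is convex, contains $C_j$, and has probability at most $e/n\le s$. If $D(j,l)\ge\alpha/d$, then
$$Q_{jl}(g_j)\ge\frac{1-e^{-\alpha/d}}{n}\ge\frac{\alpha}{2dn}.$$
The event that defines $Q_{jl}(g_j)$ is contained in $R_j\cap R_l\cap\{|u_j-u_l|\le g_j\}$. Thus (4) and (5) hold with $\delta=\alpha/(6d)$.

It follows that the edges of $G$ with $\max\{D(j,l),D(l,j)\}\ge\alpha/d$ form a $\delta$-linked graph on $J$. By Lemma 5, for large $n$ there are at most $a_G(\gamma)n/2+\gamma n$ such edges. Therefore
$$\frac1n\sum_{j\ne l}\min\{D(j,l),D^G(j,l)\}\le\alpha+\frac{a_G(\gamma)+2\gamma}d .$$
The error in the proposition is one minus the left side. The lower bound now follows from (G1), as in Section B.1.

*Step 2: Attainment.*

Use the model of Section B.2 for one Hamilton cycle. Its shares equal $1/n$ by symmetry. If $p_j(\beta)$ denotes the logit probability of $j$, then $a_{jl}=E[p_j(\beta)p_l(\beta)]$. By monotone convergence,
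$$2\pi\tau^2a_{jl}\to\int_{\mathbf R^2}p_j(\beta)p_l(\beta)\,d\beta\qquad\text{as }\tau\to\infty.$$

If $j$ and $l$ are consecutive, the integrand is bounded away from zero on a half-strip around the ray that bisects $x_j$ and $x_l$. The integral is then infinite.

Otherwise, $j$ and $l$ cannot both maximize $\beta\cdot x_i$ for any $\beta\ne0$. By compactness of the unit circle, $p_jp_l\le e^{-c|\beta|}$ for some $c>0$, and the integral is finite.

By symmetry, $D(j,l)\to1/2$ for each of the two products adjacent to $j$ on the cycle. The error converges to $1-2/d$. ∎
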